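\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\avg}{\varnothing}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\RLS}{\texttt{RLS}}
\newcommand{\Tmax}{\mathcal{T}}
\newcommand{\drift}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp Asymptotics for Load Balancing via Randomized Local Search, with an Extension to Bin Speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Randomized Local Search (\RLS), each of $m$ identical balls samples one of $n$ bins uniformly at random at rate 1, and moves there if this lowers its load. Berenbrink, Kling, Liaw and Mehrabian~\cite{BKLM} bounded the expected time to perfect balance by $O(\ln n+n^2/m)$, which has the right order when $n$ divides $m$. For identical bins and $n\to\infty$, we determine the worst-case expected time up to a factor $1+o(1)$, uniformly in $m\ge n$. Its order is
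\[
\ln n+\frac{n^2}{m}\cdot\frac{\ln(d+2)}{d+1},
\]
where $d$ is the distance from $m$ to the nearest multiple of $n$. This improves the earlier bound by a factor of order up to $n/\ln n$. We also find the limit law of the balancing time when all balls start in one bin.

For bins with arbitrary real speeds in $[1,\sigma]$, a case left open in~\cite{BKLM}, we show that \RLS{} reaches an exact Nash equilibrium in expected time $O(\ln n+\sigma+\sigma n^2/m)$. For worst-case speeds this is tight whenever $4\le\sigma\le n$ and $m\ge\sigma n$.
\end{abstract}

\section{Introduction}

Suppose that $m$ users share $n$ resources, and that every user prefers a resource with a small load. Nobody knows the global state. A user can only probe another resource from time to time and switch if it is better. We ask how long it takes until no user has a reason to switch.

For identical resources, Berenbrink, Kling, Liaw and Mehrabian~\cite{BKLM} proved that the expected time is $O(\ln n+n^2/m)$. The lower bound that matches the second term assumes that $n$ divides $m$. In that case the last surplus user has to find one particular resource. For other values of $m$ there are many ways to finish, and the bound can be far from the truth. We give the asymptotic value of the balancing time for all $m$. Our method also covers resources of different speeds, which is the first open problem of~\cite{BKLM}.

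\subsection{Protocol and Results in a Nutshell}

We call the users balls and the resources bins. Under \emph{Randomized Local Search} (\RLS), every ball probes a uniformly random bin at the times of its own Poisson process of rate 1. It moves if it would experience a smaller load there.

Let $\Tmax$ be the expected balancing time for identical bins, maximized over initial configurations. Theorem~\ref{thm:main} gives an explicit $\tau=\tau(m,n)$ such that $\Tmax\sim\tau$ as $n\to\infty$, uniformly in $m\ge n$. (Remark~\ref{rem:few} covers $m<n$.) Two special cases show the range of behavior. If $n$ divides $m$, then
\[
\Tmax\sim\ln n+\frac{\pi^2}{6}\cdot\frac{n^2}{m+n}.
\]
If $m/n\to q+\alpha$ for an integer $q\ge1$ and $0<\alpha<1$, then
\[
\Tmax\sim\max\Bigl\{1,\ \frac1{(q+1)\alpha},\ \frac1{(q+2)(1-\alpha)}\Bigr\}\cdot\ln n,
\]
whereas the previous bound is $O(n)$. Theorem~\ref{thm:law} gives the limit law when all balls start in one bin, and the optimal order of a high probability bound.

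For speeds in $[1,\sigma]$, Theorem~\ref{thm:speeds} bounds the expected time to an exact Nash equilibrium by $O(\ln n+\sigma+\sigma n^2/m)$. So the bound of~\cite{BKLM} holds for every bounded speed ratio. If $4\le\sigma\le n$ and $m\ge\sigma n$, there are speeds for which our bound is attained up to a constant factor.

Two ideas drive the analysis. First, we measure excess and deficit by two exponential potentials. Neither ever increases, and until the loads lie in a narrow band at least one of them decays quickly. Hence so does their \emph{product}. Second, a coupling lets us set aside the balls that still sit in very full bins. This shows that the final phase of balancing starts before the first phase has ended, which matters for the leading constant.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} fixes notation. Section~\ref{sec:results} states the results. Standard tools are collected in Section~\ref{sec:aux}, the analysis is in Section~\ref{sec:analysis}, and Section~\ref{sec:conclusion} lists open questions.

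\section{Related Work}\label{sec:related}

We group the closest results by the type of protocol, and then name the techniques we borrow.

\begin{enumerate}[wide]
\item \emph{Local Search:}
Goldberg~\cite{Goldberg} introduced \RLS{} for load balancing. For identical balls and bins, his analysis gives expected time $O(n^2)$. Ganesh, Lilienthal, Manjunath, Prouti\`ere and Simatos~\cite{Ganesh} improved this to $O(\ln n\cdot(\ln n+n^2/m))$. They also gave the lower bounds $\Omega(\ln n)$ and, when $n$ divides $m$, $\Omega(n^2/m)$. The best upper bounds we know of are those of~\cite{BKLM}: $O(\ln n+n^2/m)$ in expectation and $O(\ln n+\ln n\cdot n^2/m)$ with high probability.

The rule we use for speeds is defined in~\cite{Ganesh}, where balancing times are analyzed for equal speeds only. Yun and Prouti\`ere~\cite{YP} study \RLS{} in heterogeneous systems with several classes of users. They prove convergence to a Nash equilibrium and analyze its rate through the distance to a proportionally fair allocation. We know of no earlier tight bound on the time \RLS{} needs to reach an exact equilibrium with speeds.

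\item \emph{Selfish Load Balancing with Speeds:}
Even-Dar, Kesselman and Mansour~\cite{EKM} count improving moves under various schedulers. Berenbrink, Hoefer and Sauerwald~\cite{BHS} and Adolphs and Berenbrink~\cite{AB} study protocols in which all balls act concurrently. On the complete graph, the bound stated in~\cite{AB} for an exact equilibrium is $O(n^2\sigma^4/\epsilon^2)$ rounds, for speeds that are integer multiples of $\epsilon$. That protocol differs from \RLS, so the times are not directly comparable. Our bound needs no such granularity assumption.

\item \emph{Pairwise Averaging:}
Berenbrink, Friedetzky, Kaaser and Kling~\cite{BFKK} let random pairs of bins split their balls evenly. They bound the time until all loads are within 1 of the rounded average. For identical bins, our second phase has the same target.
\end{enumerate}

From~\cite{BKLM} we take the outline in three phases and the observation that the last surplus balls disappear at a quadratic rate. We do not use their Destructive Majorization Lemma. Our first phase adapts the count of overflowing balls in~\cite[Theorem~3.2]{Ganesh}, and Lemma~\ref{lem:lower} refines and combines the two lower bounds of that paper. Pairs of exponential potentials are familiar from Peres, Talwar and Wieder~\cite{PTW}, who work with their sum. Lemma~\ref{lem:coupling} is the basic coupling of misanthrope processes, due to Cocozza-Thivent~\cite{CT}.

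\section{Model and Notation}\label{sec:model}

There are $n\ge2$ bins and $m\ge1$ balls, and $\avg:=m/n$. Bin $i$ has a real \emph{speed} $s_i\in[1,\sigma]$, and $S:=\sum_is_i$. A \emph{configuration} is a vector $\ell\in\mathbb N_0^n$ with sum $m$, and the \emph{load} of bin $i$ is $\ell_i/s_i$. The bins are \emph{identical} if $\sigma=1$.

\paragraph{Protocol Description}
The balls have independent exponential clocks of rate 1. When the clock of a ball in bin $i$ rings, the ball picks a uniformly random bin $i'$ and moves there if and only if
\[
\frac{\ell_{i'}+1}{s_{i'}}<\frac{\ell_i}{s_i}.
\]
Thus each permitted move from $i$ to $i'$ has rate $\ell_i/n$. We write $\ell(t)$ for the configuration at time $t$. A configuration is \emph{stable}, or a Nash equilibrium, if no move is permitted. Let $T$ be the first time at which $\ell(t)$ is stable.

For identical bins, stable means \emph{perfectly balanced}: any two loads differ by at most 1. The protocol of~\cite{BKLM} also permits moves with $\ell_i=\ell_{i'}+1$. These only permute the loads and do not affect the law of $T$. For identical bins, $\Tmax$ is the maximum of $\E[T]$ over all initial configurations. The \emph{stacked} configuration has all balls in one bin.

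\paragraph{Additional Notation}
Write $m=qn+r$ with $0\le r<n$, and let $\bar r:=n-r$. For an integer $k$ let $d_k:=|m-kn|$ and $u_k:=\max\{m-kn,0\}$. Let $c\in\{q,q+1\}$ be an integer nearest to $\avg$, and let $d:=d_c=\min\{r,\bar r\}$. With $H_x$ the $x$-th harmonic number, define
\[
g(x):=\sum_{j\ge1}\frac1{j(j+x)}=\begin{cases}\pi^2/6,&x=0,\\ H_x/x,&x=1,2,\dots\end{cases}
\]
Finally, let
\[
\rho_k(j):=\frac{k+1}{n}\,j(j+d_k),\qquad G_k(j):=\sum_{i=1}^j\frac1{\rho_k(i)},\qquad \mu_k:=G_k(\infty)=\frac{n\,g(d_k)}{k+1}.
\]
The \emph{drift} $\drift f$ of a function $f$ of the configuration is the sum, over all permitted moves, of the rate of the move times the change in $f$.

\section{Results and Proof Outline}\label{sec:results}

\begin{theorem}\label{thm:main}
Consider $n$ identical bins and $m\ge n$ balls. Let $\tau:=\max\{\tau_1,\tau_2,\tau_3\}$, where
\begin{gather*}
\tau_1:=\ln\frac{m}{\avg+r}+\frac{n\,g(r)}{q+1},\qquad
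\tau_2:=\ln\frac{m}{\avg+\bar r}+\frac{n\,g(\bar r)}{q+2},\\
\tau_3:=\ln n+\frac{n}{q+2}\cdot\frac{\ln\avg}{\avg+\bar r}.
\end{gather*}
As $n\to\infty$, uniformly in $m$,
\[
\Tmax=(1+o(1))\,\tau=\Theta\Bigl(\ln n+\frac{n^2}{m}\cdot\frac{\ln(d+2)}{d+1}\Bigr).
\]
The stacked initial configuration also has $\E[T]=(1+o(1))\tau$.
\end{theorem}

The term $\tau_1$ is the time needed to raise all loads to $q$. The other two terms are the bottlenecks in lowering all loads to $q+1$. The term $\tau_2$ comes from the bulk of the balls, and $\tau_3$ from the last $\avg$ balls to leave the initial stack.

\begin{theorem}\label{thm:law}
Consider $n\to\infty$ identical bins and $m=m(n)\ge n$ balls.
\begin{enumerate}[(i)]
\item If the start is stacked and $d\to\infty$, then $\E|T-\tau|=o(\tau)$.
\item If the start is stacked and $d$ is fixed, then $T$ can be coupled with independent exponential variables $X_1,X_2,\dots$ of mean 1 such that
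\[
\E\Bigl|T-\ln n-\frac n{c+1}\sum_{j\ge1}\frac{X_j}{j(j+d)}\Bigr|=o(\tau).
\]
\item Let $\Lambda:=\bigl(1+\frac{n^2}{m(d+1)}\bigr)\ln n$. From any start, $T=O(\Lambda)$ with probability at least $1-1/n$. From the stacked start, for each fixed $\beta>0$, we have $T=\Omega_\beta(\Lambda)$ with probability at least $n^{-\beta}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:speeds}
For all $n\ge2$ and $m\ge1$, all speeds in $[1,\sigma]$, and every initial configuration,
\[
\E[T]=O(\ln n+\sigma+\sigma n^2/m),
\]
and $T=O(\ln n+\sigma+\sigma\ln n\cdot n^2/m)$ with probability at least $1-1/n$. If $4\le\sigma\le n$ and $m\ge\sigma n$, there are speeds in $[1,\sigma]$ and an initial configuration with $\E[T]=\Omega(\ln n+\sigma+\sigma n^2/m)$. All implied constants are absolute.
\end{theorem}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:speeds}]
It suffices to give one instance for each term. Note that $\avg\ge\sigma\ge4$.

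For the first term, take unit speeds and the stacked start, as in~\cite{Ganesh}. At least $m-\lceil\avg\rceil$ different clocks must ring, so $\E[T]\ge H_m-H_{\lceil\avg\rceil}=\Omega(\ln n)$.

For the second term, let bin 1 have speed $\sigma$ and be empty, and let all other speeds be 1. Then $S\le2n$, so some load is always at least $\avg/2$. Stability requires $(\ell_1+1)/\sigma\ge\avg/2$, and hence $\ell_1\ge\sigma\avg/4$. Bin 1 is probed at rate $\avg$, so $\E[T]\ge\sigma/4$.

For the third term, let $k:=\lceil3\avg/\sigma\rceil\le4\avg/\sigma\le\avg$. Put $k$ balls into bin 1 and spread the rest as evenly as possible over the other bins. For $i\ge2$ we have $k\le\ell_i$ and $\ell_i+1\le2\avg+2<\sigma k$. Set $s_1:=1$, $s_2:=(\ell_2+1)/y$, and $s_i:=\ell_i/y$ for $i\ge3$. Here $y<k$ is so close to $k$ that all speeds lie in $[1,\sigma]$ and $(\ell_i+1)/s_i>k$ for $i\ge3$. The only permitted move is from bin 1 to bin 2. It has rate $k/n$, so $\E[T]\ge\sigma n^2/(4m)$.
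\end{proof}

\paragraph{Slots}
We picture bin $i$ as a column of \emph{slots} at \emph{heights} $1/s_i,2/s_i,\dots$, of which the lowest $\ell_i$ are filled. A move empties one slot and fills a strictly lower one. In particular, the process is absorbed in a stable configuration in finite expected time. Moreover, the following quantities never increase:
\begin{itemize}
\item the total weight of the filled slots, if the weight is nondecreasing in the height;
\item the total weight of the empty slots, if the weight is nonincreasing in the height and eventually zero.
\end{itemize}

For a real $y$, let $A_y$ be the number of filled slots of height greater than $y$, and let $B_y$ be the number of empty slots of height at most $y$. Put $J_y:=\min\{A_y,B_y\}$. Let $M_y$ be the number of balls in bins of load greater than $y$, and let $U_y$ be the number of bins with an empty slot of height at most $y$.

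\begin{lemma}\label{lem:rates}
The counts $A_y$, $B_y$ and $J_y$ change only by dropping by one simultaneously, and this happens at rate $R_y:=M_yU_y/n$. For identical bins and an integer $k\ge1$, we have $A_k=J_k+u_k$ and
\begin{equation}\label{eq:rate}
R_k=\frac1n\bigl((k+1)A_k-kA_{k+1}\bigr)\bigl(B_k-B_{k-1}\bigr)\le\frac{k+1}{n}A_kB_k=\rho_k(J_k).
\end{equation}
\end{lemma}

\begin{proof}
The counts change exactly when a ball goes from a slot above $y$ to a slot of height at most $y$. Every such move is permitted, which gives the rate. For identical bins, $A_k-A_{k+1}$ bins have load above $k$, so $M_k=A_k+k(A_k-A_{k+1})$. Also $U_k=B_k-B_{k-1}$ and $A_k-B_k=m-kn$.
\end{proof}

In a stable configuration, $J_y=0$ for all $y$. For identical bins we have $J_q=B_q$ and $J_{q+1}=A_{q+1}$, and perfect balance holds exactly when both vanish.

The inequality in~\eqref{eq:rate} gives the lower bound in Theorem~\ref{thm:main}. For the upper bound, the task is to show that $A_{k+1}$ and $B_{k-1}$ become negligible early enough.

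\section{Auxiliary Results}\label{sec:aux}

The first three lemmas are standard.

\begin{lemma}[Time Change]\label{lem:time}
Let $N$ be an integer function of the configuration that changes only by dropping by one, which it does at rate $R(\ell)$. Suppose that $N$ almost surely reaches a value at most $x$. Then the variables
\[
X_j:=\int_0^\infty R(\ell(t))\,\mathbf 1\{N(\ell(t))=j\}\,dt,\qquad x<j\le N(\ell(0)),
\]
are independent and exponential with mean 1. In particular, if $R\ge\lambda_j>0$ whenever $N=j$, the time spent with $N=j$ is at most $X_j/\lambda_j$. If instead $R\le\lambda_j$, it is at least $X_j/\lambda_j$.
\end{lemma}

\begin{proof}
Condition on the history until $N$ first equals $j$, and let $I(t)$ be the integral up to time $t$. For $z>0$, the bounded process $e^{-zI(t)}\bigl(1+z\mathbf 1\{N(\ell(t))<j\}\bigr)$ has zero drift, so it is a martingale. Letting $t\to\infty$ shows that the conditional expectation of $e^{-zX_j}$ is $1/(1+z)$.
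\end{proof}

\begin{lemma}[Sums of Exponentials]\label{lem:tail}
Let $Z=\sum_{j=1}^NX_j/\lambda_j$, where the $X_j$ are independent exponentials of mean 1 and $\lambda_j\ge\lambda j$ for some $\lambda>0$. Then $\Var Z\le2/\lambda^2$ and $\Pr[Z\ge\E[Z]+t]\le2e^{-\lambda t/2}$.
\end{lemma}

\begin{proof}
The variance bound holds because $\sum_jj^{-2}<2$. For any sum of independent exponentials with rates at least $\lambda$, \cite[Lemma~4]{BKLM} bounds the tail by $\exp(\lambda^2\Var Z/4-\lambda t/2)$.
\end{proof}

\begin{lemma}[Multiplicative Drift]\label{lem:drift}
Let $f$ take values in $\{0\}\cup[1,\infty)$, and suppose that $\drift f\le-\lambda f$ in all reachable configurations. Then $\Pr[f(\ell(t))\ne0]\le f(\ell(0))\,e^{-\lambda t}$.
\end{lemma}

\begin{proof}
We have $\frac{d}{dt}\E[f(\ell(t))]\le-\lambda\E[f(\ell(t))]$. Integrate and apply Markov's inequality.
\end{proof}

\begin{lemma}[Deleting Balls]\label{lem:coupling}
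For identical bins, two copies of \RLS{} with $\ell'(0)\le\ell(0)$ coordinatewise can be coupled so that $\ell'(t)\le\ell(t)$ for all $t$.
\end{lemma}

\begin{proof}
Give each triple $(i,i',p)$ with $1\le p\le m$ a clock of rate $1/n$, shared by both copies. When it rings, a copy moves a ball from $i$ to $i'$ if its bin $i$ has at least $p$ balls and at least two more than its bin $i'$. Each copy then runs \RLS.

The order could fail at $i$ only if $\ell_i=\ell'_i$ and $\ell$ alone moves. But then $\ell'_i\ge\max\{p,\ell_{i'}+2\}\ge\max\{p,\ell'_{i'}+2\}$, so $\ell'$ moves too. It could fail at $i'$ only if $\ell_{i'}=\ell'_{i'}$ and $\ell'$ alone moves. But then $\ell_i\ge\ell'_i\ge\max\{p,\ell_{i'}+2\}$, so $\ell$ moves too.
\end{proof}

\section{Analysis of \RLS}\label{sec:analysis}

Call a configuration \emph{$(a,b)$-smooth} if it has no filled slot of height greater than $b$ and no empty slot of height less than $a$. Once this holds, it holds forever. We first analyze three phases for arbitrary speeds.
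\begin{description}
\item[Phase 1] removes the balls above a multiple of $\avg$ (Section~\ref{sec:p1}).
\item[Phase 2] reaches an $(a,b)$-smooth configuration with $b-a\le3$ (Section~\ref{sec:p2}).
\item[Phase 3] reaches a stable configuration (Section~\ref{sec:p3}).
\end{description}
Adding their lengths proves Theorem~\ref{thm:speeds}. Sections~\ref{sec:lower}--\ref{sec:law} then prove the sharp results for identical bins.

\subsection{Phase 1: Emptying the High Slots}\label{sec:p1}

\begin{lemma}\label{lem:p1}
Let $L\ge2$ and $K:=\lceil L\avg\rceil$, and let $0\le x\le m$ be an integer. From any configuration, the time until $A_K\le x$ is at most a random variable $Z$ with
\[
\E[Z]\le\frac L{L-1}\ln\frac{m+\avg}{x+\avg}\qquad\text{and}\qquad\Pr[Z\ge\E[Z]+t]\le2e^{-t/4}.
\]
\end{lemma}

\begin{proof}
Since all speeds are at least 1, a bin with no empty slot of height at most $K$ holds at least $K$ balls. Hence $U_K\ge n-m/K\ge(1-1/L)n$. If $A_K=j\ge1$, then $M_K\ge j+K$, and so $R_K\ge(1-1/L)(j+\avg)\ge j/2$. Apply Lemmas~\ref{lem:time} and~\ref{lem:tail}, and bound $\sum_{j=x+1}^m1/(j+\avg)$ by an integral.
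\end{proof}

\subsection{Phase 2: Reaching a Smooth Configuration}\label{sec:p2}

Let $\theta:=m/S$ and $\delta:=n/S$. Note that $\theta\le\avg$ and $1/\sigma\le\delta\le1$.

\begin{lemma}\label{lem:p2}
Suppose that either
\begin{enumerate}[(a)]
\item $a=\theta-\delta$ and $b=\theta+2\delta$, or
\item the bins are identical, $a$ is an integer with $|a-\avg|\le3/4$, and $b=a+1$.
\end{enumerate}
Suppose also that all initial loads are at most $K$, where $K\ge\max\{1,\avg\}$. Then, for $t\ge0$, the configuration at time
\[
\frac{32\sigma}{\avg}\,(7K+2\ln n+t)
\]
is $(a,b)$-smooth with probability at least $1-e^{-t}$.
\end{lemma}

\begin{proof}
Writing $h$ for the height of a slot, define
\[
\Phi^+:=\sum_{\text{filled slots with }h>b}e^{h-b},\qquad
\Phi^-:=\sum_{\text{empty slots with }h<a}e^{a-h}.
\]
Neither potential ever increases, and each is either zero or at least 1. The configuration is smooth exactly when both vanish.

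Let $y_i:=\ell_i/s_i$ and $z_i:=(\ell_i+1)/s_i$. Call bin $i$ a \emph{sender} if $y_i\ge a$ and a \emph{receiver} if $z_i\le b$. Give bin $i$ the probability mass $s_i/S$. Under this distribution, $y$ has mean $\theta$ and $z$ has mean $\theta+\delta$.

\medskip\noindent\textbf{Claim.}
In a configuration that is not smooth, either $\Phi^+>0$ and the receivers have mass at least $1/8$, or $\Phi^->0$ and the senders have mass at least $1/8$.

\begin{description}
\item[Case 1:] $\Phi^+=0<\Phi^-$. Then $b-y\ge0$ in every bin. Under (a), $b-y$ has mean $2\delta$ and exceeds $3\delta$ at every non-sender. Under (b), it has mean at most $7/4$ and is at least 2 at every non-sender. By Markov's inequality, the senders have mass at least $1/8$.
\item[Case 2:] $\Phi^-=0<\Phi^+$. Then $z-a\ge0$ in every bin. The same bounds hold for $z-a$ and the non-receivers.
\item[Case 3:] Both potentials are positive. Under (b), every bin is a sender or a receiver. Under (a), a bin that is neither has $z-y>3\delta$. Since $z-y$ is positive with mean $\delta$, such bins have mass at most $1/3$. So one of the two classes has mass at least $1/3$.
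\end{description}
This proves the claim.

The weights of the slots of bin $i$ form a geometric progression. Hence its top filled slot carries at least a fraction $1-e^{-1/s_i}\ge1/(2s_i)$ of its contribution to $\Phi^+$. The same holds for its lowest empty slot and $\Phi^-$.

Suppose that the receivers have mass at least $1/8$. Then there are at least $S/(8\sigma)$ of them. A bin $i$ contributing to $\Phi^+$ has $\ell_i>bs_i\ge\theta s_i$ balls, so it sends balls to receivers at rate at least $s_i\avg/(8\sigma)$. Such a move removes the weight of the top slot and adds no weight. Thus $\drift\Phi^+\le-\frac{\avg}{16\sigma}\Phi^+$.

Suppose that the senders have mass at least $1/8$. They are the bins of highest load, so their mean load is at least $\theta$, and they hold at least $m/8$ balls. A bin contributing to $\Phi^-$ therefore gets balls from senders at rate at least $\avg/8$. The slots vacated by these moves have no weight. Thus $\drift\Phi^-\le-\frac{\avg}{16\sigma}\Phi^-$.

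Let $F:=(1+\Phi^+)(1+\Phi^-)$ in configurations that are not smooth, and $F:=0$ in smooth ones. In the first alternative of the claim, the monotonicity of $\Phi^-$ and the bound $\Phi^+\ge1$ give
\[
\drift F\le(1+\Phi^-)\,\drift\Phi^+\le-\frac{\avg}{32\sigma}F.
\]
The second alternative is symmetric.

It remains to bound the initial value. Clearly $\Phi^+\le me^K$. Under both (a) and (b), every slot below $a$ has height at most $\theta$. So there are at most $\theta S=m$ such slots, and $\Phi^-\le me^{K+1}$. Since $\ln m\le\ln n+\avg$, we get $\ln F\le2K+2\ln m+3\le7K+2\ln n$. Lemma~\ref{lem:drift} completes the proof.
\end{proof}

\subsection{Phase 3: Reaching a Stable Configuration}\label{sec:p3}

\begin{lemma}\label{lem:p3}
From a $(\theta-\delta,\theta+2\delta)$-smooth configuration, $\E[T]=O(\sigma n^2/m)$. Moreover, for $t\ge0$, we have $T=O((1+t)\sigma n^2/m)$ with probability at least $1-e^{-t}$.
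\end{lemma}

\begin{proof}
Let $h$ be the $m$-th smallest slot height, counted with multiplicity. There are $\sum_i\lfloor ys_i\rfloor$ slots of height at most $y$, so $\theta\le h\le\theta+\delta$. Choose $h'<h$ such that no slot has height in $(h',h)$. Then $J_h=A_h$ and $J_{h'}=B_{h'}$. If both vanish, all filled slots have height at most $h$ and all empty slots have height at least $h$, so the configuration is stable.

Fix $y\in\{h',h\}$. The slots counted by $A_y$ have heights in $[\theta,\theta+2\delta]$. Bin $i$ has at most $1+2\delta s_i\le3s_i$ of them, and if it has one, it holds at least $\theta s_i$ balls. Hence $M_y\ge\theta A_y/3$.

The slots counted by $B_y$ have heights in $[\theta-\delta,\theta+\delta]$. Each bin has at most $1+2\delta\sigma\le3\delta\sigma$ of them, so $U_y\ge B_y/(3\delta\sigma)$. Together,
\[
R_y\ge\frac{\theta J_y^2}{9\delta\sigma n}=\frac{m}{9\sigma n^2}\,J_y^2.
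\]
Apply Lemmas~\ref{lem:time} and~\ref{lem:tail} to $J_h$ and to $J_{h'}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:speeds}]
Apply Lemma~\ref{lem:p1} with $L=2$ and $x=0$, then Lemma~\ref{lem:p2}(a), then Lemma~\ref{lem:p3}. The expected lengths of the phases are $O(\ln n)$, $O(\sigma+\sigma n\ln n/m)$ and $O(\sigma n^2/m)$. For the tail bound, take $t$ to be a large multiple of $\ln n$ in each lemma.
\end{proof}

From now on the bins are identical and $n$ is large. In this setting, Phase 3 can be described exactly.

\begin{lemma}\label{lem:sum}
Let $m>n/2$. From a $(c,c+1)$-smooth configuration, $J_c\le n$ drops at rate exactly $\rho_c(J_c)$, and $T$ is the time at which it reaches zero. Consequently,
\[
\Tmax\le\ln n+\mu_c+O\bigl(\sqrt{\ln n}+(\ln n)/\avg\bigr).
\]
\end{lemma}

\begin{proof}
Smoothness means $A_{c+1}=B_{c-1}=0$, so all loads lie in $\{c-1,c,c+1\}$ and \eqref{eq:rate} is an equality. The loads $c-1$ and $c+1$ both occur if and only if $J_c>0$. This proves the first statement, and the expected remaining time is at most $\mu_c$.

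To reach such a configuration, apply Lemma~\ref{lem:p1} with $L=\sqrt{\ln n}$ and $x=0$, and then Lemma~\ref{lem:p2}(b). These take expected time $\ln n+O(\sqrt{\ln n})$ and $O(L+(\ln n)/\avg)$, respectively.
\end{proof}

\subsection{The Lower Bound for Identical Bins}\label{sec:lower}

Let $m\ge n$. Since $\avg+d_k\le2m$ for $k\in\{q,q+1\}$, the definition of $\tau$ gives
\begin{equation}\label{eq:tau}
\tau\ge\ln n\qquad\text{and}\qquad\tau\ge\mu_k-\ln2\quad\text{for }k\in\{q,q+1\}.
\end{equation}
Both the lower and the upper bound will involve the function
\[
\varphi_k(j):=\ln\frac m{\avg+j+u_k}+G_k(j).
\]
Its first term approximates the time for which the initial stack alone keeps $J_k\ge j$. Its second term is the least expected time in which $J_k$ can then fall from $j$ to zero.

\begin{lemma}\label{lem:lower}
Let $k\in\{q,q+1\}$ and $j\ge1$ satisfy $w:=k+j+u_k\le m$. From the stacked start, there are independent exponentials $X_i,X'_i$ of mean 1 such that
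\[
T\ge Z_{k,j}:=\sum_{i=w+1}^m\frac{X'_i}i+\sum_{i=1}^j\frac{X_i}{\rho_k(i)}.
\]
Moreover, $\E[Z_{k,j}]\ge\varphi_k(j)-\ln2$ and $\Var Z_{k,j}\le2+2/\rho_k(1)^2$.
\end{lemma}

\begin{proof}
The maximum load changes only by dropping by one. When it equals $i$, it drops at rate at most $i$, because a unique fullest bin must lose a ball. By Lemma~\ref{lem:time}, the first sum is a lower bound on the time at which it reaches $w$.

At that time $A_k\ge j+u_k$, so $J_k\ge j$. By the strong Markov property, \eqref{eq:rate} and Lemma~\ref{lem:time}, the second sum is a lower bound on the remaining time.

For the mean, use $H_m-H_w\ge\ln\frac{m+1}{w+1}$ and $w+1\le2(\avg+j+u_k)$. The variance bound follows from Lemma~\ref{lem:tail}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
For $k\in\{q,q+1\}$ put
\[
j_k:=\min\bigl\{\lceil(d_k+1)\ln n\rceil,\ \lfloor n/2\rfloor\bigr\}.
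\]
We have $g(d_k)\ge1/(d_k+1)$ and $g(d_k)\ge g(n)\ge(\ln n)/n$. So the terms after $j_k$ in the series for $g(d_k)$ sum to at most $1/j_k=O(g(d_k)/\ln n)$. That is,
\begin{equation}\label{eq:trunc}
G_k(j_k)=\bigl(1-O(1/\ln n)\bigr)\mu_k.
\end{equation}
Also $\avg+j_k+u_k=O((\avg+d_k)\ln n)$. With~\eqref{eq:tau}, this gives $\varphi_q(j_q)\ge\tau_1-o(\tau)$ and $\varphi_{q+1}(j_{q+1})\ge\tau_2-o(\tau)$. Finally,
\[
\varphi_{q+1}(q)\ge\ln\frac n2+\frac n{q+2}\cdot\frac{H_q}{q+\bar r}\ge\tau_3-\ln2.
\]
All three pairs $(k,j)$ satisfy $w\le m$ when $n\ge4$. For one of them, the stacked start therefore has $\E[T]\ge\E[Z_{k,j}]\ge(1-o(1))\tau$.
\end{proof}

\subsection{Overlapping the Phases}\label{sec:overlap}

Lemma~\ref{lem:sum} adds the lengths of the phases, and this can lose a constant factor. The next lemma shows that, for large $\avg$, the configuration becomes smooth up to $x$ stray balls about as soon as a single stack could shrink to $\avg+x$.

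\begin{lemma}\label{lem:overlap}
Suppose that $\avg\to\infty$. There is $\eta=o(\ln n)$ such that the following holds with probability $1-o(1)$, uniformly in the initial configuration. For every integer $0\le x\le n/4$, we have $B_{c-1}=0$ and $A_{c+1}\le x$ at all times from $\ln\frac m{\avg+x}+\eta$ on.
\end{lemma}

\begin{proof}
First fix $x$, and apply Lemma~\ref{lem:p1} with $L=t=\sqrt{\ln n}$. Except with probability $2e^{-\sqrt{\ln n}/4}$, we have $A_K\le x$ by time $\ln\frac m{\avg+x}+O(\sqrt{\ln n})$.

At that time, form $\ell'$ from $\ell$ by deleting the balls above height $K$, and couple the two processes by Lemma~\ref{lem:coupling}. The average load of $\ell'$ lies in $[\avg-1/4,\avg]$, and hence within $3/4$ of $c$. By Lemma~\ref{lem:p2}(b), except with probability $1/n$, the process $\ell'$ is $(c,c+1)$-smooth after a further time $O(L+(\ln n)/\avg)=o(\ln n)$. At every time, $\ell$ is obtained from $\ell'$ by adding at most $x$ balls. So $\ell$ then has $B_{c-1}=0$ and $A_{c+1}\le x$, and these properties persist.

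Now take a union bound over $x=0$ and the $O(\ln n)$ powers of two up to $n/4$. Rounding any other $x$ down to a power of two increases the time by at most $\ln2$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
It suffices to show that every sequence of instances with $n\to\infty$ has a subsequence along which $\Tmax\le(1+o(1))\tau$. Every sequence has a subsequence in one of the three cases below.

In Cases 2 and 3 we show that $\Pr[T>(1+\gamma)\tau]=o(1)$ for every fixed $\gamma>0$, uniformly in the initial configuration. This is enough, because the Markov property then gives $\Tmax\le(1+\gamma)\tau+o(1)\Tmax$, and $\Tmax$ is finite.

\paragraph{Case 1:} \emph{Either $\avg\to\infty$ and $d\le\avg\ln n$, or $\avg=O(1)$ and $d=o(n)$.}
In the first situation,
\[
\tau\ge\ln\frac m{\avg+d}+\mu_c\ge\ln n+\mu_c-\ln(1+\ln n).
\]
In the second, $\mu_c=\Theta(n\,g(d))$, so $\mu_c/\ln n\to\infty$, and $\tau\ge\mu_c-\ln 2$. In both, Lemma~\ref{lem:sum} gives $\Tmax\le(1+o(1))\tau$.

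\paragraph{Case 2:} \emph{$\avg\to\infty$ and $d>\avg\ln n$.}
Let $\eps:=1/\ln n$. For $1\le j\le n$ put
\[
x_j:=\lfloor\eps(j+u_c)\rfloor\le n/4,\qquad t_j:=\ln\frac m{\avg+j+u_c}+\ln\ln n+\eta.
\]
Note that $\avg+x_j\ge\eps(\avg+j+u_c)$. So on the event of Lemma~\ref{lem:overlap}, we have $B_{c-1}=0$ and $A_{c+1}\le x_j$ from time $t_j$ on. Whenever $J_c=j$ after that time, $A_{c+1}\le\eps A_c$, and \eqref{eq:rate} gives $R_c\ge(1-\eps)\rho_c(j)$.

Let $X_j$ be the variables of Lemma~\ref{lem:time} for $J_c$, supplemented by independent ones for $j$ above its initial value. Let $T_j$ be the first time at which $J_c<j$. On the same event, $T_{n+1}\le t_n$, because $B_{c-1}=0$ implies $J_c\le n$. Furthermore,
\[
T_j\le\max\{T_{j+1},t_j\}+\frac{X_j}{(1-\eps)\rho_c(j)}\qquad(1\le j\le n).
\]
Unrolling this recursion yields
\[
T_1\le\max_{1\le j\le n}\Bigl(t_j+\frac1{1-\eps}\sum_{i=1}^j\frac{X_i}{\rho_c(i)}\Bigr).
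\]
Since $d\to\infty$, we have $1/\rho_c(1)\le\mu_c/H_d=o(\tau)$. By Lemma~\ref{lem:tail} and Kolmogorov's maximal inequality, with probability $1-o(1)$ all the sums are within $o(\tau)$ of their means $G_c(j)$. These means are at most $\mu_c=O(\tau)$.

Taking $x=0$ in Lemma~\ref{lem:overlap}, the configuration is $(c,c+1)$-smooth from time $\ln n+\eta$ on. So $T\le\max\{T_1,\ln n+\eta\}$, and with probability $1-o(1)$,
\[
T\le\max\Bigl\{\ln n,\ \max_{1\le j\le n}\varphi_c(j)\Bigr\}+o(\tau).
\]

It remains to bound $\varphi_c(j)$. If $c=q$, then $u_c=r$ and $\varphi_c(j)\le\tau_1$. So let $c=q+1$, which means $u_c=0$ and $d=\bar r$. For $j\ge d$ we have $\varphi_c(j)\le\tau_2$. For $j<d$, put $\lambda:=(q+2)d/n$ and $y:=\max\{j,\avg\}\in[\avg,d]$. As $G_c(j)\le H_j/\lambda$,
\[
\varphi_c(j)\le\Bigl(\ln\frac my+\frac{\ln y}\lambda\Bigr)+\frac1\lambda.
\]
Here $1/\lambda=\mu_c/H_d=o(\tau)$. The bracket is affine in $\ln y$, so it is largest at an endpoint. At $y=d$ it is at most $\tau_2+\ln2$. At $y=\avg$ it is at most $(1+\eps)\tau_3$, because $\avg+d\le(1+\eps)d$. Hence $\varphi_c(j)\le(1+o(1))\tau$ for all $j$.

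\paragraph{Case 3:} \emph{$q$ is constant and $r/n\to\alpha\in(0,1)$.}
Let
\[
\lambda^-:=\frac{(q+1)r}n,\qquad\lambda^+:=\min\Bigl\{1,\frac{(q+2)\bar r}n\Bigr\}.
\]
The definition of $\tau$ gives $\tau=(\ln n)/\min\{\lambda^-,\lambda^+\}+O(1)$.

Fix a constant $0<\eps<1$. For $k\in\{q,q+1\}$ we have $M_k\ge A_k$ and $U_k\ge B_k/k$. So $R_k\ge J_kd_k/(kn)$, and the expectation of $J_k$ at time $t$ is at most $me^{-\Omega(t)}$. By Markov's inequality, with probability $1-o(1)$ we have $B_q\le\eps d$ and $A_{q+1}\le\eps d$ at time $\sqrt{\ln n}$. From then on,
\begin{align*}
M_q&\ge(q+1)(A_q-A_{q+1})\ge(1-\eps)(q+1)r,\\
U_{q+1}&=B_{q+1}-B_q\ge(1-\eps)\bar r,\\
U_{q+2}&\ge n-A_{q+1}\ge(1-\eps)n.
\end{align*}

Let $\Psi^-$ be the sum of $\eps^{h-q}$ over all empty slots of height $h\le q$. It never increases. The lowest empty slot of a contributing bin carries at least a fraction $1-\eps$ of that bin's contribution. It is filled from a slot above $q$ at rate $M_q/n$. Hence $\drift\Psi^-\le-(1-\eps)^2\lambda^-\Psi^-$.

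Let $\Psi^+:=A_{q+1}+A_{q+2}/\eps$. Using $M_{q+1}\ge(q+2)(A_{q+1}-A_{q+2})$ and $M_{q+2}\ge A_{q+2}$, we get
\begin{align*}
-\drift\Psi^+=R_{q+1}+\frac{R_{q+2}}\eps
&\ge(1-\eps)\lambda^+\Bigl(A_{q+1}-A_{q+2}+\frac{A_{q+2}}\eps\Bigr)\\
&\ge(1-\eps)^2\lambda^+\Psi^+.
\end{align*}

Both potentials are $O(n)$, since $q$ and $\eps$ are constant. By Lemma~\ref{lem:drift}, with probability $1-o(1)$ both vanish after a further time $(1-\eps)^{-3}(\ln n)/\min\{\lambda^-,\lambda^+\}$. The configuration is then perfectly balanced. As $\eps$ was arbitrary, this settles Case 3.

\medskip
We have shown that $\Tmax\sim\tau$. By~\eqref{eq:tau} and Lemma~\ref{lem:sum}, this is $\Theta(\ln n+\mu_c)$, which is the order stated in the theorem.
\end{proof}

\begin{remark}\label{rem:few}
For $2\le m<n$ the same arguments give $\Tmax\sim\max\{H_m-1,\,G_1(m-1)\}$ as $n\to\infty$. From the stacked start, the maximum load must fall from $m$ to 1, and $J_1$ must fall from $m-1$ to 0. As in Lemma~\ref{lem:lower}, this gives the lower bound.

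For the upper bound, assume that $m/n\to\alpha$. If $\alpha=0$, use $R_1\ge(A_1+1)(1-m/n)$, valid for $A_1\ge1$. If $0<\alpha<1$, Case 3 applies with $q=0$ and $B_0=\Psi^-=0$, and $G_1(m-1)\sim(\ln n)/(2-2\alpha)$. If $\alpha=1$, use Lemma~\ref{lem:sum}, noting that $\mu_1=G_1(m-1)+O(1)$ and $\mu_1/\ln n\to\infty$.
\end{remark}

\subsection{The Distribution of the Balancing Time}\label{sec:law}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
(i) Section~\ref{sec:lower} provides $Z=Z_{k,j}\le T$ with $\E[Z]\ge(1-o(1))\tau$. Since $\E[T]\le(1+o(1))\tau$, we get $\E|T-Z|=o(\tau)$ and $\E[Z]\sim\tau$. As $d_k\ge d\to\infty$, the standard deviation of $Z$ is $O(1+\mu_k/H_{d_k})=o(\tau)$.

(ii) Take $Z=Z_{c,j_c}\le T$. Here $\avg\le w=O(\avg\ln n)$, so the first sum in $Z$ has mean $\ln n+O(\ln\ln n)$ and bounded variance. Extend the second sum to an infinite series with further independent $X_i$. By~\eqref{eq:trunc}, the added terms have total mean $o(\mu_c)$. Thus $\E[Z]\sim\ln n+\mu_c$. Since $\mu_c=\Theta(n/\avg)$, Lemma~\ref{lem:sum} gives $\E[T]\le(1+o(1))(\ln n+\mu_c)$. Hence $\E|T-Z|=o(\tau)$, and the statement follows.

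(iii) Note that $1/\rho_c(1)=\Theta\bigl(n^2/(m(d+1))\bigr)$. By Lemma~\ref{lem:p1} with $L=2$ and Lemma~\ref{lem:p2}(b), the configuration is $(c,c+1)$-smooth after time $O(\ln n)$, except with probability $1/(2n)$. We have $\rho_c(j)\ge j\rho_c(1)$. So by Lemmas~\ref{lem:sum} and~\ref{lem:tail}, the remaining time is $O((\ln n)/\rho_c(1))$, except with probability $1/(2n)$.

For the stacked start, $T\ge Z_{c,1}\ge X_1/\rho_c(1)$, which is at least $\beta(\ln n)/\rho_c(1)$ with probability $n^{-\beta}$. Also, Chebyshev's inequality for the first sum in $Z_{q+1,1}$ shows that $T\ge\frac12\ln n$ with probability $1-o(1)$. The larger of these two thresholds is $\Omega_\beta(\Lambda)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For identical bins, we determined the worst-case expected balancing time of \RLS{} to first order. It depends on the remainder of $m$ modulo $n$, and the stacked start is asymptotically worst. For speeds in $[1,\sigma]$, we proved the bound $O(\ln n+\sigma+\sigma n^2/m)$, which is tight for worst-case speeds when $4\le\sigma\le n$ and $m\ge\sigma n$.

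Two questions remain close to these results. One is the second-order term in Theorem~\ref{thm:main}. The other is the order of the balancing time for a \emph{given} speed vector. For identical bins, $r$ and $\bar r$ are the numbers of filled and empty slots at height $q+1$ in equilibrium. This suggests that the general answer depends on how the slot heights cluster around the $m$-th smallest one.

\end{document}
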